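\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\newcommand{\mbf}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal Data Reduction for High-dimensional Streaming Time Series:\\
Leverage Score Sampling in the Frequency Domain}
\author{Claude}
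\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor streams often have to be reduced on a device that is too small to fit a
model to them. Leverage score sampling is known to be D-optimal for this task,
but only for least squares, and only among rules that keep or drop a time point
according to its covariate. We remove both restrictions for Gaussian vector
autoregressions of growing dimension $K$. We consider all online methods that
have $o(K^2)$ memory and emit, per time step, $qK$ linear measurements and $RK$
nats of arbitrary labels, which may also select the measurements. At models with
separable space--time covariance, we find the exact optimal D-efficiency of the
retained Fisher information for every $(q,R)$. The optimum is again a leverage
threshold, now applied to Fourier frequencies: each frequency is either
discarded or keeps at least $71.5\%$ of its energy. Without separability,
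spectral sampling is exactly T-optimal when $R=0$ and is within a factor $2.46$
of the optimum for every $R$. When $R=0$, data-dependent selection cannot improve
on the D-efficiency of data-independent linear sketches. The memory condition is
sharp.
\end{abstract}

\noindent\textit{Keywords:} Streaming data; Data reduction; Multi-dimensional time
series; D-optimality; Fisher information.

\section{Introduction}

A gateway in an Internet of Things network receives $K$ sensor readings at every
tick and can pass on only a small part of them. The dynamic relations among these
sensors involve on the order of $K^2$ parameters, which may be more than the
gateway can store. It must therefore decide what to keep without fitting the
model. It could keep selected time points, poll a few sensors, form random
projections, quantize, or combine these devices. We ask which choice loses the
least information.

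\begin{example}\textbf{Electricity loads.}
Xie, Bai and Ma (2023) fit a vector autoregression (VAR) to the hourly loads of
19 European countries, using $5\%$ of the time points. Load curves are highly
persistent. As a stylized version, take a large Gaussian VAR(1) whose true
coefficient matrix is $0.99I$. Least squares on the $5\%$ of time points with the
highest leverage has D-efficiency tending to $0.05$, relative to the whole
stream. Keeping the lowest $5\%$ of Fourier frequencies gives D-efficiency
$0.87$ (Section~\ref{Sec:cases}).
\end{example}

The statistical theory of data reduction has concentrated on choosing rows of a
regression. Ma, Mahoney and Yu (2015) and Wang, Yang and Stufken (2019) treat
offline selection, and Pronzato and Wang (2021) treat online selection. For time
series, Xie et al.\ (2019) introduced leverage score sampling (LSS), which keeps
time $t$ when the covariate $\mbf x_t$ has a large Mahalanobis norm. Xie, Bai and
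Ma (2023) asked whether other methods can do better. They proved that, for
elliptical covariates and least squares, LSS is D-optimal among rules that keep
time $t$ with a probability $s(\mbf x_t)$. This leaves open rules that use
responses or the past, methods that do not keep rows, and other estimators.

Several of these alternatives have been studied separately. Tegmark, Taylor and
Heavens (1997) choose linear compressions by Fisher information, and Azizyan,
Krishnamurthy and Singh (2018) obtain rates for covariance estimation from
projections. For estimation under bit constraints see Han and Amari (1998) and
Barnes, Han and \"Ozg\"ur (2020). For memory constraints see Dagan and Shamir
(2018) and Wu, Wang and Deng (2026). Selecting frequencies is an established idea
in input design (Mehra, 1974), regression (Engle, 1974) and signal reconstruction
(Kipnis, Eldar and Goldsmith, 2018).

The closest exact result is due to Ordentlich and Polyanskiy (2024). They find
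the distortion--rate function for the product of two independent Gaussian
matrices with i.i.d.\ entries, compressed by separate encoders. They also show
that dimension reduction is needed below $0.906$ bits per entry. For white noise
and a pure bit budget, our formula reduces to their curve. In a VAR, however, the
two factors are lags of one series, and one encoder sees both. It could simply
compute their product, so any obstruction has to come from its limited memory.

The aim of this paper is to optimize over one class that contains sampling,
sketching and quantization, with no restriction on the estimator. The main
result, Theorem~\ref{Thm:D}, gives the exact optimal D-efficiency at separable
models for every budget. Theorem~\ref{Thm:threshold} shows that the optimizer is
a leverage threshold in the frequency domain, and Theorem~\ref{Thm:general}
treats models that are not separable. The converse has two steps. First we show
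that the score of any reduced stream is essentially a quadratic function of
reconstructed innovations. This step uses a localization inequality of Eldan
(2020). Then we prove an entropy inequality that limits the reconstruction in
terms of both budgets at once.

Section~\ref{Sec:model} states the model, and Section~\ref{Sec:opt} contains the
optimality results. Section~\ref{Sec:alg} gives the algorithm and shows that the
memory condition is sharp. Section~\ref{Sec:cases} works out two cases, and
Section~\ref{Sec:con} concludes. The theorems are proved in the Supplementary
Material that follows.

\section{Model Assumptions}\label{Sec:model}

A prime denotes transposition and a star conjugate transposition. We write
$\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, also
of a pair of matrices. Quadratic forms are identified with symmetric operators.
Logarithms are natural.

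The stream $\mbf y_1,\dots,\mbf y_n\in\R^K$ follows a stable stationary VAR,
\[
\mbf y_t=B'\mbf x_t+\mbf e_t,\qquad
\mbf x_t=(\mbf y_{t-1}',\dots,\mbf y_{t-d}')'\in\R^p,\qquad p=dK,
\]
with i.i.d.\ errors $\mbf e_t\sim N(\mbf 0,\Omega)$ and $\Omega\succ0$. Put
$\Sigma=E[\mbf x_t\mbf x_t']$ and
\[
\mbf z_t=\Omega^{-1/2}\mbf e_t,\qquad
\mbf u_t=\Sigma^{-1/2}\mbf x_t=\sum_{j\ge1}\Psi_j\mbf z_{t-j},\qquad
\Psi(\omega)=\sum_{j\ge1}\Psi_je^{-\ii j\omega}.
\]
All limits are taken as $K\to\infty$ and $n/K\to\infty$, with $d$ fixed. There is
no upper bound on $n$. We assume throughout that, for a fixed $C_0$,
\begin{equation}\label{eq:stable}
\sum_{j\ge1}j\|\Psi_j\|\le C_0 .
\end{equation}

The model is \emph{separable} if $B'=(\phi_1I,\dots,\phi_dI)$ for fixed
coefficients $\phi_j$ of a stable scalar autoregression. Every autocovariance
matrix is then a multiple of $\Omega$, which is arbitrary. In this case
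$\Psi_j=\mbf\psi_j\otimes I_K$, where the vectors $\mbf\psi_j\in\R^d$ do not
depend on $K$, so \eqref{eq:stable} holds. We write
$\mbf\psi(\omega)=\sum_j\mbf\psi_je^{-\ii j\omega}$. Separability describes only
the point at which information is evaluated. All $pK$ entries of $B$ are
estimated, and $\Omega$ is an unknown nuisance parameter.

Parametrize nearby models by $B+\Sigma^{-1/2}\Delta\Omega^{1/2}$ and
$\Omega^{1/2}(I+\sqrt2\Delta_0)\Omega^{1/2}$, where $\Delta_0$ is symmetric, and
put $\delta=(\Delta,\Delta_0)$. With the law of $\mbf x_1$ held fixed, the score
of the whole stream at $\delta=0$ is
\begin{equation}\label{eq:score}
S=\sum_{t=1}^n\Big(\mbf u_t\mbf z_t',\ (\mbf z_t\mbf z_t'-I)/\sqrt2\Big),
\qquad \cov(S)=nI .
\end{equation}

\section{Optimal Online Data Reduction}\label{Sec:opt}

\subsection{A Class of Online Reducers}

\begin{definition}\label{Def:reducer}
A \emph{reducer with memory $b$} holds a word $\sigma_t\in\{0,1\}^b$ and
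registers $\mbf r_t\in\R^b$, both initially zero. It has a public random seed $U$
independent of the stream. At time $t$ it emits a label $w_t$ from a countable
set and a vector $\mbf v_t\in\R^{k_t}$. Its \emph{record} is
$\cl T_t=(U,\mbf x_1,w_1,\mbf v_1,\dots,w_t,\mbf v_t)$. The rules, which may vary
with $t$, are as follows.
\begin{enumerate}
\item[(i)] The pair $(\sigma_t,w_t)$ is any measurable function of
$(\sigma_{t-1},\mbf r_{t-1},\mbf x_t,\mbf y_t,\cl T_{t-1})$.
\item[(ii)] The pair $(\mbf r_t,\mbf v_t)$ is a linear function of
$(\mbf r_{t-1},\mbf x_t,\mbf y_t)$. Its coefficients and the dimension $k_t$ are
any measurable functions of $(U,w_1,\dots,w_t)$.
\end{enumerate}
A sequence of reducers has \emph{budget} $(q,R)\in[0,1]\times[0,\infty)$ if
\[
\sum_{t\le n}E[k_t]\le nK(q+o(1)),\qquad
H(w_1,\dots,w_n\mid U)\le nK(R+o(1)),
\]
where $H$ is Shannon entropy. It belongs to the class $\cl C(q,R)$ if, in
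addition, $b=o(K^2)$.
\end{definition}

A row sampler uses its selection indicator as the label. It therefore has $R=0$,
however it uses the responses or its record. Random projections and filter banks
need no labels. Quantizers have $q=0$. Keeping the largest coordinates of each
observation draws on both budgets. Some restriction on real numbers, such as
(ii), is needed because one real number can encode the whole stream. Running time
is unrestricted. As in locally optimal design, the rules may be tuned to
$(B,\Omega)$ and are then held fixed as $\delta$ varies.

The score of the record is $E[S\mid\cl T_n]$ (Le Cam and Yang, 1988). Its Fisher
information per time step, and the information for $B$ when $\Omega$ is unknown,
are
\[
\cl J(\delta)=\frac1n E\big\langle E[S\mid\cl T_n],\delta\big\rangle^2,\qquad
P(\Delta)=\min_{\Delta_0}\cl J(\Delta,\Delta_0).
\]
Thus $(nP)^{-1}$ is the Cram\'er--Rao bound for $\Delta$. The D- and
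T-efficiencies relative to the whole stream are
\[
\eff_D=(\det P)^{1/(pK)},\qquad \eff_T=\frac{1}{pK}\tr\cl J(\,\cdot\,,0),
\]
and $0\le\eff_D\le\eff_T\le1$.

\subsection{D-Optimality of the Spectral Leverage Score Sampler}

Let $\kl(s,c)=s\log(s/c)+(1-s)\log\{(1-s)/(1-c)\}$ be the binary
Kullback--Leibler divergence.

\begin{definition}
A \emph{spectral design} is a law $\xi$ of $(\omega,s,c)$ under which $\omega$ is
uniform on $[0,\pi]$ and $0\le s\le c\le1$. It belongs to $\Xi(q,R)$ if
\[
\int s\,d\xi\le q,\qquad \frac12\int\kl(s,c)\,d\xi\le R .
\]
\end{definition}

At frequency $\omega$, such a design measures a fraction $s$ of the $K$
dimensions, chosen so as to capture a fraction $c$ of the energy. Naming the
chosen subspace costs $\kl(s,c)/2$ nats per real coordinate. Algorithm~1 in
Section~\ref{Sec:alg} turns $\xi$ into a reducer, which we call its
\emph{spectral sampler}.

For a separable model, define
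\[
\mbf f_+(\omega)=\begin{pmatrix}1\\ \sqrt2\re\mbf\psi(\omega)\end{pmatrix},\qquad
\mbf f_-(\omega)=\sqrt2\im\mbf\psi(\omega),\qquad
\Gamma_\pm(\xi)=\int c^2\mbf f_\pm\mbf f_\pm'\,d\xi,
\]
and
\[
\Phi(\xi)=\left\{\frac{\det\Gamma_+(\xi)\,\det\Gamma_-(\xi)}{\int c^2\,d\xi}\right\}^{1/(2d)},
\]
with $0/0=0$. The two signs correspond to the symmetric and antisymmetric parts
of the lag matrices, and the denominator accounts for the unknown $\Omega$. The
set $\Xi(q,R)$ is convex and weakly compact, and $\Phi$ is continuous on it.

\begin{theorem}[D-optimality]\label{Thm:D}
Suppose the model is separable. For every budget $(q,R)$, every sequence in
$\cl C(q,R)$ satisfies
\[
\limsup\,\eff_D\ \le\ \cl E(q,R):=\max_{\xi\in\Xi(q,R)}\Phi(\xi).
\]
The spectral sampler of a maximizing design belongs to $\cl C(q,R)$ and has
$\eff_D\to\cl E(q,R)$.
\end{theorem}

An optimization over streaming algorithms, with $dK^2$ parameters of interest,
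thus becomes a design problem with matrices of order $d+1$ and $d$. To describe
its solution, let
\[
\chi=\min_{0<c<1}\frac{-\log(1-c)}{c^2}=2.455\ldots,
\qquad\text{attained at } c_*=0.715\ldots.
\]

\begin{theorem}[Leverage threshold]\label{Thm:threshold}
Let $q<1$ and $q+R>0$, and let $\xi$ be a maximizer in Theorem~\ref{Thm:D}. Define
its leverage score by
\[
\ell_\xi(\omega)=\frac1{2d}\Big\{\mbf f_+'\Gamma_+(\xi)^{-1}\mbf f_+
+\mbf f_-'\Gamma_-(\xi)^{-1}\mbf f_--\Big(\int c^2d\xi\Big)^{-1}\Big\}.
\]
There is an $r>0$ such that, $\xi$-almost surely, $c\in\{0\}\cup[c_*,1]$ and
\[
c=0\ \text{ if }\ell_\xi(\omega)<r,\qquad c\ge c_*\ \text{ if }\ell_\xi(\omega)>r.
\]
If $R=0$, then $s=c\in\{0,1\}$ almost surely.
\end{theorem}

Definition~\ref{Def:reducer} allows the budget to be spread thinly over all the
data. The optimal design never does this. When the budget is small it samples,
and it does so by thresholding a leverage score.

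\subsection{Relaxing Separability}

For a general model, define the \emph{spectral leverage score}
\[
\ell(\omega)=\frac1p\|\Psi(\omega)\|_F^2=\frac{2\pi}{p}\tr\{\Sigma^{-1}f_X(\omega)\},
\]
where $f_X$ is the spectral density of $(\mbf x_t)$. It decomposes the mean of
the usual score $\mbf x_t'\Sigma^{-1}\mbf x_t/p$ over frequencies. Put
$\cl U(q,R)=\max_{\xi\in\Xi(q,R)}\int c\,\ell\,d\xi$. Both $\ell$ and $\cl U$ may
depend on $K$.

\begin{theorem}\label{Thm:general}
The following hold for every sequence of models satisfying \eqref{eq:stable}.
\begin{enumerate}
\item[(a)] Every sequence in $\cl C(q,R)$ has $\eff_T\le\cl U(q,R)+o(1)$. Some
spectral sampler in $\cl C(q,R)$ has $\eff_T\ge\cl U(q,R)/\chi-o(1)$.
\item[(b)] If $R=0$, the upper bound is attained up to $o(1)$ by keeping the
fraction $q$ of frequencies at which $\ell$ is largest.
\item[(c)] For every sequence in $\cl C(q,0)$ there is a sequence in $\cl C(q,0)$
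without labels whose D-efficiency is at least as large, up to $o(1)$.
\end{enumerate}
\end{theorem}

A reducer without labels is a linear sketch chosen before the data are seen.
Part (c) thus shows that, for large Gaussian systems, inspecting the data to
choose rows gives no advantage over such sketches.

\section{Algorithm, Practical Implementation and Memory}\label{Sec:alg}

\subsection{The Spectral Sampler}

Let $L=2m+1$ be a block length with $L\to\infty$ and $L=o(K)$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Spectral sampler of a design $\xi$.}

Store each complete block $\mbf z_1,\dots,\mbf z_L$ in the registers. Then do the
following for $k=1,\dots,m$, with fresh public randomness each time.
\begin{enumerate}
\item Compute $\mbf\zeta=L^{-1/2}\sum_t\mbf z_te^{-\ii t\omega_k}$, where
$\omega_k=2\pi k/L$.
\item Draw $(s,c)$ from $\xi$ given $\omega\in[(k-1)\pi/m,k\pi/m]$. If $c=0$, skip
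this frequency.
\item Draw independent uniformly distributed orthogonal projections
$\Pi_1,\Pi_2,\dots$ of $\mathbb C^K$ of rank $\varrho=1+\lceil s(K-1)\rceil$. Let
$J$ be the first index with $\|\Pi_J\mbf\zeta\|^2\ge c\|\mbf\zeta\|^2$.
\item Emit the label $(J,\lfloor\|\mbf\zeta\|^2\rfloor)$. If $s>0$, also emit the
$2\varrho$ real coordinates of $\Pi_J\mbf\zeta$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 3 is random coding with subspaces as codewords. Related bounds for
approximation by one of many subspaces appear in Fletcher et al.\ (2006).

\begin{theorem}\label{Thm:alg}
If $\xi\in\Xi(q,R)$, then Algorithm~1 belongs to $\cl C(q,R)$. Moreover, with
$A_\delta(\omega)=\Psi(\omega)^*\Delta+\Delta'\Psi(\omega)+\sqrt2\Delta_0$,
\[
\cl J(\delta)\ge\frac12\int c^2\|A_\delta(\omega)\|_F^2\,d\xi-o(1)\|\delta\|_F^2 .
\]
All error terms are uniform in $\delta$ and $\xi$.
\end{theorem}

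\noindent\underline{\textbf{Computational complexity}}

When $R>0$, the search in Step 3 takes exponential time, and the algorithm serves
only to prove attainability. When $R=0$, the optimal designs have
$s=c\in\{0,1\}$, so no search and no labels are needed. The device can then work
with the raw data. The Fourier coefficient of $(\mbf y_{t-j})$ at $\omega_k$ is
$e^{-\ii j\omega_k}$ times that of $(\mbf y_t)$, plus terms that involve only the
covariate vectors at the two ends of the block. It is therefore enough to emit
the selected coefficients of $(\mbf y_t)$ and one covariate vector per block. The
device needs to know only which frequencies to keep. It spends $O(K\log L)$
operations per time step, compared with $O(p^2)$ for a direct evaluation of
$\mbf x_t'\Sigma^{-1}\mbf x_t$.

\subsection{The Memory Threshold}

\begin{theorem}\label{Thm:memory}
If $b/K^2\to\infty$, there are reducers with memory $b$ and budget $(0,0)$ for
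which $\cl J\succeq(1-o(1))I$.
\end{theorem}

The trade-off of Section~\ref{Sec:opt} therefore disappears once the memory is
large enough to form the sufficient statistics.

\section{Two Worked Cases}\label{Sec:cases}

\subsection{White Noise}

Let $B=0$. Then $\|\mbf\psi(\omega)\|^2=d$, and the arithmetic--geometric mean
inequality gives $\Phi(\xi)\le\int c^2d\xi$. Equality holds when $(s,c)$ is
independent of $\omega$. The optimal efficiency is thus
$\cl E_0(q,R)=\max_{\Xi(q,R)}\int c^2d\xi$. In particular, with
$R_*=-\frac12\log(1-c_*)=0.628\ldots$,
\[
\cl E_0(q,0)=q,\qquad
\cl E_0(0,R)=\begin{cases}2R/\chi,&R\le R_*,\\(1-e^{-2R})^2,&R\ge R_*.\end{cases}
\]
The second function is the concave envelope of $(1-e^{-2R})^2$. It equals one
minus the distortion--rate function of Ordentlich and Polyanskiy (2024).

Parseval's identity gives
$\int_0^\pi\|A_\delta\|_F^2\,d\omega=2\pi\|\delta\|_F^2$ in every model. By
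Theorem~\ref{Thm:alg}, the same design has $\cl J\succeq(\cl E_0(q,R)-o(1))I$ in
every model, so white noise is least favorable. For $R=0$, Bernoulli sampling of
frequencies uses no knowledge of the parameters and is maximin optimal in
$\cl C(q,0)$.

\subsection{A Persistent Stream}

Let $d=1$, $B=\phi I$ with $0<\phi<1$, and $R=0$. The score
$\ell(\omega)=(1-\phi^2)/|1-\phi e^{-\ii\omega}|^2$ is decreasing. By
Theorem~\ref{Thm:general}, the band $[0,\pi q]$ is T-optimal, with
\[
\eff_T\to\frac2\pi\arctan\Big(\frac{1+\phi}{1-\phi}\tan\frac{\pi q}2\Big).
\]
For $\phi=0.99$ and $q=0.05$ this is $0.959$. Direct integration over the same
band gives
\[
\Gamma_+\approx\begin{pmatrix}0.05&0.0916\\0.0916&0.991\end{pmatrix},\qquad
\Gamma_-\approx0.928,\qquad\Phi\approx0.874 .
\]
For comparison, Theorem 3.1 of Xie, Bai and Ma (2023) shows that least squares
under LSS has efficiency $pr(\chi^2_{p+2}>r)$, where $pr(\chi^2_p>r)=q$. This
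exceeds $q$ for each fixed $p$, but tends to $q$ as $p\to\infty$, whatever the
persistence.

\section{Conclusion}\label{Sec:con}

For a large Gaussian VAR reduced with subquadratic memory, we found the exact
optimal D-efficiency at separable models for all budgets. We also found the exact
optimal T-efficiency at general models when $R=0$. In both cases the optimum
thresholds a leverage score over frequencies.

We have no explicit D-optimal design for nonseparable models, and the factor
$\chi$ in Theorem~\ref{Thm:general}(a) remains when $R>0$. The theory concerns
local Fisher information and does not analyze pilot estimation of the design.
Gaussianity is used throughout. Under heavy tails the leverage of a time point
need not concentrate, and selection in time may remain useful.

\section*{Supplementary Material: Proofs}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

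\section{Preliminaries}

Constants $C$ depend only on $d$ and $C_0$. We write $a^{\otimes2}$ for the form
$\delta\mapsto\langle a,\delta\rangle^2$. We write $\cl J\precsim\cl J_1$ if
$\cl J\preceq\cl J_1+\cl R$ for some $\cl R\succeq0$ with $\tr\cl R=o(K^2)$.
Besides standard facts on entropy (Cover and Thomas, 2006), we use two published
inequalities.

\smallskip\noindent\emph{Localization} (Eldan, 2020, in the form of El Alaoui and
Montanari, 2022, Theorem 1). Let $Z$ be a random vector with finite moments, $W$
standard normal and $\tau$ uniform on $[1,2]$, all independent. For $\epsilon>0$
and $D=\cov(Z\mid\tau,\sqrt{\tau\epsilon}Z+W)$,
\begin{equation}\label{eq:loc}
\epsilon\,E[D^2]\preceq\cov(Z).
\end{equation}

\noindent\emph{Transportation} (Talagrand, 1996). A law $\mu$ can be coupled with
the standard normal law $\gamma$ at mean squared distance at most
$2\,\mathrm{KL}(\mu\|\gamma)$. In particular, this also bounds the squared norm
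of the mean of $\mu$.

\smallskip
We also need two elementary inequalities. If $\cl F_k$ are independent
sub-$\sigma$-fields of $\sigma(\cl T_n)$, then Bessel's inequality gives
\begin{equation}\label{eq:bessel}
n\cl J\succeq\sum_k\cov(E[S\mid\cl F_k]).
\end{equation}
Next, let $\Delta^{(1)},\dots,\Delta^{(pK)}$ be orthonormal for a form
$P_1\succ0$, and let $\Delta_0^{(a)}$ be any symmetric matrices. The
arithmetic--geometric mean inequality for the matrix of $P$ in this basis gives
\begin{equation}\label{eq:amgm}
\Big(\frac{\det P}{\det P_1}\Big)^{1/(pK)}\le
\frac1{pK}\sum_a\cl J(\Delta^{(a)},\Delta_0^{(a)}).
\end{equation}

\begin{lemma}\label{Lem:dual}
A law $\nu$ on $[0,\pi]\times[0,1]$ with uniform first marginal is the
$(\omega,c)$-marginal of a design in $\Xi(q,R)$ if and only if
\begin{equation}\label{eq:dual}
-\int\log(1-\kappa c)\,d\nu\le2R-q\log(1-\kappa)\qquad\text{for all }\kappa\in[0,1).
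\end{equation}
\end{lemma}

\begin{proof}
The variational formula for divergence gives
\begin{equation}\label{eq:dv}
\kl(s,c)\ge s\log(1-\kappa)-\log(1-\kappa c),
\end{equation}
with equality at $s_\kappa(c)=(1-\kappa)c/(1-\kappa c)$. This proves necessity.

Now assume \eqref{eq:dual}. As $\kappa$ increases from $0$ to $1$, $s_\kappa(c)$
decreases continuously from $c$ to $1_{\{c=1\}}$. If $\int c\,d\nu\le q$, take
$s=c$. If $\int s_\kappa\,d\nu=q$ for some $\kappa<1$, take $s=s_\kappa(c)$ and use
equality in \eqref{eq:dv}. In the remaining case $\nu(c=1)\ge q$, and
\eqref{eq:dual} reads
\[
0\le-\int_{c<1}\log(1-\kappa c)\,d\nu\le2R+\{\nu(c=1)-q\}\log(1-\kappa).
\]
Letting $\kappa\uparrow1$ gives $\nu(c=1)=q$ and
$\int_{c<1}\kl(0,c)\,d\nu\le2R$. Take $s=1_{\{c=1\}}$.
\end{proof}

\section{The Score of a Reduced Stream}\label{Sec:blocks}

Fix a sequence in $\cl C(q,R)$. Put $L=\lceil\sqrt{b+K}\rceil$ and
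$\epsilon=\sqrt{L/K}$. Then
\[
L\to\infty,\qquad\epsilon\to0,\qquad b+p=o(LK).
\]
Cut the stream into blocks of length $L$. We write $\Eb$ for expectation averaged
over the complete blocks. We usually omit the block index $i$ and count time
from the start of the block.

Let $Z$ be the $L\times K$ matrix with rows $\mbf z_t'$, and let $N$ be the
$L\times L$ lower shift matrix. Define
\[
X(Z)=\sum_{j\ge1}N^jZ\Psi_j',\qquad F(Z)=\big(X(Z)'Z,\ Z'Z/\sqrt2\big).
\]
The rows of $X(Z)$ are $E[\mbf u_t'\mid Z]$. The linear map $X$ increases the
operator norm, and the Frobenius norm, by a factor of at most $C_0$. Let $S_i$ be
the part of \eqref{eq:score} that comes from block $i$. By orthogonality of
martingale differences,
\begin{equation}\label{eq:edge}
E\|S_i-F(Z)+EF(Z)\|_F^2=K\sum_{t\le L}\sum_{j\ge t}\|\Psi_j\|_F^2\le CK^2 .
\end{equation}

Let $\vect Z$ stack the rows of $Z$. Then
$F(Z)=\cl A\{(\vect Z)(\vect Z)'\}$, where, for a matrix $D$ with $K\times K$
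blocks $D_{st}$,
\begin{equation}\label{eq:A}
\cl A(D)=\Big(\sum_j\Psi_j\sum_{t>j}D_{t-j,t},\ \frac1{\sqrt2}\sum_tD_{tt}\Big),
\qquad\|\cl A(D)\|_F^2\le CL\|D\|_F^2 .
\end{equation}
The bound follows from the Cauchy--Schwarz inequality in $t$.

We now enlarge the record. For each block take a noisy copy
$V_i=(\tau_i,\sqrt{\tau_i\epsilon}Z_i+W_i)$ as in \eqref{eq:loc}, with fresh
independent $(\tau_i,W_i)$. Let $\cl G_i$ be generated by $\cl T_{iL}$ and by
\[
(\sigma_{jL},\ \mbf r_{jL},\ \mbf x_{jL+1},\ V_j),\qquad j\le i .
\]
The matrix $Z=Z_i$ is independent of $\cl G_{i-1}$. Let $\Lambda$ consist of
$\sigma_{iL}$ and the labels of block $i$. Given $\cl G_{i-1}$ and $\Lambda$, the
real outputs of the block, $\mbf r_{iL}$ and $\mbf x_{iL+1}$ are known affine
functions of $Z$. Hence
\begin{equation}\label{eq:rank}
\cl G_i=\cl G_{i-1}\vee\sigma(\Lambda,V_i,\Pi Z),\qquad\Eb\rank\Pi\le LK(q+o(1)),
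\end{equation}
where $\Pi$ is an orthogonal projection of $\R^{L\times K}$ determined by
$\cl G_{i-1}$ and $\Lambda$. Indeed, its rank is at most $b+p$ plus the number of
real outputs in the block. Put
\[
M=E[Z\mid\cl G_i],\qquad Q=MM'/K .
\]

\begin{lemma}\label{Lem:score}
We have $\cl J\precsim L^{-1}\Eb\,F(M)^{\otimes2}$.
\end{lemma}

\begin{proof}
Let $\cl G$ be generated by $\cl T_n$ and all the $\cl G_i$. Everything that
enters $\cl G$ after block $i$ is a function of $\cl G_i$-measurable variables,
later innovations and later pairs $(\tau_j,W_j)$. These later variables are
independent of $(\cl G_i,S_i)$. Therefore $E[S_i\mid\cl G]=E[S_i\mid\cl G_i]$. Since
$E[S_i\mid\cl G_{i-1}]=0$, these terms are martingale differences. It follows that
\[
n\cl J\preceq\cov(E[S\mid\cl G])\preceq\sum_iE\big(E[S_i\mid\cl G_i]\big)^{\otimes2}+LI,
\]
where $LI$ bounds the contribution of the final incomplete block.

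Let $D=\cov(\vect Z\mid\cl G_i)$. Apply \eqref{eq:loc} conditionally on
$\cl G_{i-1}\vee\sigma(\Lambda,\Pi Z)$ and take traces. This gives
$E\|D\|_F^2\le LK/\epsilon$. Now
\[
E[F(Z)\mid\cl G_i]-EF(Z)=F(M)+\cl A(D-I).
\]
By \eqref{eq:edge} and \eqref{eq:A},
\[
E\|E[S_i\mid\cl G_i]-F(M)\|_F^2\le CK^2+CL^2K/\epsilon=o(LK^2).
\]
Also $E\|S_i\|_F^2\le CLK^2$. The trace norm satisfies
\begin{equation}\label{eq:trace}
\|a^{\otimes2}-\wt a^{\otimes2}\|_{\mathrm{tr}}\le\|a-\wt a\|_F\,(\|a\|_F+\|\wt a\|_F),
\end{equation}
so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{The Spectral Design of a Reducer}

Let
\[
\eta=\|ZZ'/K-I\|+\|X(Z)X(Z)'-E[X(Z)X(Z)']\|/p .
\]
For a unit vector $\mbf a\in\R^L$, both $Z'\mbf a$ and $X(Z)'\mbf a$ are centered
Gaussian vectors whose covariances have bounded norm. Bernstein's inequality for
their squared norms, together with a $1/4$-net of the unit sphere, gives
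\[
pr(\eta>x)\le4\cdot9^Le^{-K\min(x,x^2)/C}.
\]
Since $L=o(K)$, we obtain $E\eta^2\to0$.

For an even continuous function $g$, let $T(g)$ be the $L\times L$ Toeplitz matrix
with entries $(2\pi)^{-1}\int_{-\pi}^\pi g(\omega)e^{\ii(s-t)\omega}d\omega$. The
matrix with entries $E[\mbf u_s'\mbf u_t]$ is $pT(\ell)$, so Jensen's inequality
gives $E[X(Z)X(Z)']\preceq pT(\ell)$. With $\bar\eta=E[\eta\mid\cl G_i]$, another
use of Jensen's inequality gives
\begin{equation}\label{eq:jensen}
Q\preceq(1+\bar\eta)I,\qquad X(M)X(M)'\preceq p\{T(\ell)+\bar\eta I\}.
\end{equation}

Take an $\epsilon$-net, in operator norm, of the $L\times L$ symmetric matrices
between $0$ and $I$. It can be chosen inside this set with at most
$(3/\epsilon)^{L^2}$ points. Let $Q_0$ be a net point nearest to $Q$, so that
$\|Q-Q_0\|\le\bar\eta+\epsilon$. Put
\[
\cl H=\cl G_{i-1}\vee\sigma(V_i,\Lambda,Q_0),\qquad\text{so that}\quad
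\cl G_i=\cl H\vee\sigma(\Pi Z).
\]
Let $\iota$ be the mutual information between $Z$ and $\cl H$. Applying the chain
rule in the order $V_i,\Lambda,Q_0$,
\[
\iota\le\epsilon LK+H(\text{labels of block }i\mid\cl G_{i-1})+b\log2+L^2\log(3/\epsilon).
\]
The entropies on the right sum over blocks to at most
$H(w_1,\dots,w_n\mid U)$. Hence
\begin{equation}\label{eq:iota}
\Eb\,\iota\le LK(R+o(1)).
\end{equation}

Write $Q_0=\sum_j\rho_j\mbf a_j\mbf a_j'$ in a real orthonormal eigenbasis, and let
$\hat a_j(\omega)=\sum_ta_{jt}e^{\ii t\omega}$. Define a measure $\nu_K$ on
$[0,\pi]\times[0,1]$ by
\[
\int\varphi\,d\nu_K=\frac1L\Eb\sum_j\frac1\pi\int_0^\pi
\varphi(\omega,\rho_j)\,|\hat a_j(\omega)|^2\,d\omega .
\]
Since $\sum_j|\hat a_j(\omega)|^2=L$, this is a probability measure with uniform
first marginal. Moreover,
$\mbf a_j'T(g)\mbf a_j=\pi^{-1}\int_0^\pi g\,|\hat a_j|^2d\omega$. Therefore
\begin{equation}\label{eq:moments}
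L^{-1}\Eb\tr\{T(g)Q^k\}=\int g(\omega)c^k\,d\nu_K+o(1)\sup|g|,\qquad k=1,2,
\end{equation}
where the error comes only from replacing $Q$ by $Q_0$.

\begin{lemma}\label{Lem:budget}
Every weak limit point of $(\nu_K)$ is the $(\omega,c)$-marginal of a design in
$\Xi(q,R)$.
\end{lemma}

\begin{proof}
Fix $\kappa\in[0,1)$ and shrink the reconstructed part of $Z$:
\[
Y=\sqrt{1-\kappa}\,M+(Z-M).
\]
We evaluate the conditional differential entropy $h(Y\mid\cl H)$ and then bound
it from above.

Given $\cl H$, the matrix $Z$ has a density because $\iota<\infty$. The projection
$\Pi$ is then fixed, and $M$ is a function of $\Pi Z$ with $\Pi M=\Pi Z$. The map
$Z\mapsto Y$ thus multiplies $\Pi Z$ by $\sqrt{1-\kappa}$ and translates
$(I-\Pi)Z$ by a function of $\Pi Z$. Such a translation preserves Lebesgue
measure. Hence
\begin{equation}\label{eq:h1}
h(Y\mid\cl H)=\frac{LK}2\log(2\pi e)-\iota+\frac12E[\rank\Pi]\log(1-\kappa).
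\end{equation}

On the other hand, $E[YY'\mid\cl G_i]=E[ZZ'\mid\cl G_i]-\kappa MM'$. Thus
\[
E[YY'\mid\cl H]/K\preceq I-\kappa Q_0+\theta I,\qquad\theta=2E[\eta\mid\cl H]+\epsilon .
\]
Among random $L\times K$ matrices with a given value of $E[YY']$, entropy is
maximized by i.i.d.\ centered Gaussian columns. Therefore
\begin{equation}\label{eq:h2}
h(Y\mid\cl H)\le\frac{LK}2\log(2\pi e)+\frac K2E\log\det(I-\kappa Q_0)
+\frac{LK\,E\theta}{2(1-\kappa)} .
\end{equation}
Compare \eqref{eq:h1} with \eqref{eq:h2}, average over blocks, and use
\eqref{eq:rank} and \eqref{eq:iota}. The result is
\[
-\int\log(1-\kappa c)\,d\nu_K\le2R-q\log(1-\kappa)+o(1).
\]
The integrand is continuous, so every limit point satisfies \eqref{eq:dual}. Now
apply Lemma~\ref{Lem:dual}.
\end{proof}

\section{Proof of Theorem~\ref{Thm:alg}}

In this section $L$ is the block length of Algorithm~1. The vectors $\mbf\zeta$,
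over all blocks and frequencies, are independent standard complex normal vectors.

\emph{Budget.} The memory is $LK=o(K^2)$. Each frequency emits at most $2sK+4$
real numbers. For $\varrho<K$, the ratio $\|\Pi_1\mbf\zeta\|^2/\|\mbf\zeta\|^2$ has
the Beta$(\varrho,K-\varrho)$ law. Given $(s,c)$, the index $J$ is thus geometric
with success probability
\[
pr\{\mathrm{Bin}(K-1,c)\le\varrho-1\}\ge K^{-1}e^{-K\kl(s,c)} .
\]
To check the inequality, put $s_1=(\varrho-1)/(K-1)\ge s$. If $s_1\le c$, the
binomial mass at $\varrho-1$ is at least $K^{-1}e^{-(K-1)\kl(s_1,c)}$ by the
method of types, and $\kl(s_1,c)\le\kl(s,c)$. If $s_1>c$, the event contains a
mode, whose mass is at least $1/K$. For $\varrho=K$ we have $J=1$.

A nonnegative integer variable with mean $x$ has entropy at most $1+\log(1+x)$.
Given $(s,c)$, the label therefore has entropy at most $K\kl(s,c)+O(\log K)$.
Summing over the $m<L/2$ frequencies of each block gives the budget $(q,R)$.

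\emph{One frequency.} Fix $(s,c)$ with $c>0$. Let $\cl F$ be generated by the
output and the public randomness at this frequency. On Hermitian matrices, the
form $A\mapsto\var E[\mbf\zeta^*A\mbf\zeta\mid\cl F]$ is invariant under unitary
conjugation. By Schur's lemma it equals
\[
\gamma_1\|A^\circ\|_F^2+\gamma_2(\tr A)^2/K,
\]
where $A^\circ$ is the traceless part of $A$. We have $\var\|\mbf\zeta\|^2=K$, and
the label determines $\|\mbf\zeta\|^2$ to within $1$. Hence $\gamma_2\ge1-1/K$.

Let $G=E[\mbf\zeta\mbf\zeta^*\mid\cl F]$. The complex line through
$\Pi_J\mbf\zeta$ is $\cl F$-measurable. When $s=0$, this is because it is the
range of $\Pi_J$. A unit vector $\mbf a$ on that line satisfies
$|\mbf a^*\mbf\zeta|^2\ge c\|\mbf\zeta\|^2$. Thus
$\|G\|_F\ge\mbf a^*G\mbf a\ge c\tr G$. Summing the form over an orthonormal basis
of traceless Hermitian matrices gives
\[
(K^2-1)\gamma_1=E\|G^\circ\|_F^2\ge(c^2-1/K)\,E(\tr G)^2 .
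\]
Since $E(\tr G)^2\ge K^2$ and $\gamma_1\ge0$, we get $\gamma_1\ge c^2-1/K$. Hence
\begin{equation}\label{eq:one}
\var E[\mbf\zeta^*A\mbf\zeta\mid\cl F]\ge(c^2-1/K)\|A\|_F^2 .
\end{equation}
This holds trivially for $c=0$ as well.

\emph{Summation.} The variable $\langle S,\delta\rangle$ is a centered quadratic
form in the innovations. Up to a constant, its conditional expectation given
$\mbf\zeta$ is obtained by replacing $\mbf z_t$ with
$2L^{-1/2}\re(\mbf\zeta e^{\ii t\omega_k})$ inside the block, and with zero
outside. For a real matrix $A_j$ and $0\le j<L$, this turns
$\sum_{t>j}\mbf z_{t-j}'A_j\mbf z_t$ into
\[
2\Big(1-\frac jL\Big)\re\big(e^{\ii j\omega_k}\mbf\zeta^*A_j\mbf\zeta\big)
+\frac2L\re\Big(\mbf\zeta'A_j\mbf\zeta\sum_{t=j+1}^Le^{\ii(2t-j)\omega_k}\Big).
\]
The last sum has modulus at most $j$, because the sum over all $t\le L$ vanishes.
Take $A_0=\Delta_0/\sqrt2$ and $A_j=\Psi_j'\Delta$ for $j\ge1$. By
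\eqref{eq:stable},
\[
E[\langle S,\delta\rangle\mid\mbf\zeta]
=\mbf\zeta^*A_\delta(\omega_k)\mbf\zeta-\tr A_\delta(\omega_k)
\]
up to an error of $L^2$ norm at most $C\|\delta\|_F/L$.

Again by \eqref{eq:stable}, the function $\|A_\delta(\omega)\|_F^2$ and its
Lipschitz constant are at most $C\|\delta\|_F^2$. Also
$\omega_k\in[(k-1)\pi/m,k\pi/m]$. Combining \eqref{eq:bessel} and \eqref{eq:one}
yields
\[
n\cl J(\delta)\ge m\lfloor n/L\rfloor\Big\{\int c^2\|A_\delta\|_F^2\,d\xi
-C\Big(\frac1K+\frac1L\Big)\|\delta\|_F^2\Big\}.
\]
Since $m\lfloor n/L\rfloor/n\to1/2$, the theorem follows.\qed

\section{Proofs of Theorems~\ref{Thm:D} and \ref{Thm:threshold}}

\begin{proof}[Proof of Theorem~\ref{Thm:D}]
Let $\cl B_+$ and $\cl B_-$ be orthonormal bases of the symmetric and
antisymmetric $K\times K$ matrices. Their sizes are $m_\pm=K(K\pm1)/2$.

\emph{Upper bound.} Pass to a subsequence along which $\eff_D$ tends to its upper
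limit and $\nu_K$ converges. Let $\xi\in\Xi(q,R)$ be given by
Lemma~\ref{Lem:budget}. Consider the directions
\begin{align*}
\delta_+(\mbf\alpha,G)&=(\mbf\alpha_1\otimes G,\ \alpha_0G),
&&\mbf\alpha=(\alpha_0,\mbf\alpha_1')'\in\R^{d+1},\quad G\in\cl B_+,\\
\delta_-(\mbf\alpha,G)&=(\mbf\alpha_1\otimes G,\ 0),
&&\mbf\alpha=\mbf\alpha_1\in\R^d,\quad G\in\cl B_- .
\end{align*}
Put $A=\sum_j(\mbf\alpha_1'\mbf\psi_j)N^j$, so that
$X(M)(\mbf\alpha_1\otimes G)=AMG$. Then
$\langle F(M),\delta_\pm\rangle=\langle G,M'\Theta_\pm M\rangle$, where
\[
\Theta_+=\frac{A'+A}2+\frac{\alpha_0}{\sqrt2}I,\qquad\Theta_-=\frac{A'-A}2 .
\]
The matrix $\Theta=\Theta_\pm$ is a compression of a convolution operator whose
symbol has modulus $|\mbf\alpha'\mbf f_\pm|/\sqrt2$. Hence
$\Theta'\Theta\preceq\frac12T\{(\mbf\alpha'\mbf f_\pm)^2\}$. Since
$\Theta'=\pm\Theta$, we also have $\|Q\Theta\|_F=\|\Theta Q\|_F$. Therefore
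\[
\sum_{G\in\cl B_\pm}\langle F(M),\delta_\pm\rangle^2=\|M'\Theta M\|_F^2
=K^2\langle Q\Theta,\Theta Q\rangle\le K^2\|\Theta Q\|_F^2
\le\frac{K^2}2\tr\big[T\{(\mbf\alpha'\mbf f_\pm)^2\}Q^2\big].
\]
For fixed $\mbf\alpha$, the directions $\delta_\pm(\mbf\alpha,G)$ are orthogonal
and have norm $\|\mbf\alpha\|$. Lemma~\ref{Lem:score} and \eqref{eq:moments} thus
give
\begin{equation}\label{eq:avg}
\frac1{m_\pm}\sum_{G\in\cl B_\pm}\cl J(\delta_\pm(\mbf\alpha,G))
\le\mbf\alpha'\Gamma_\pm(\xi)\mbf\alpha+o(1).
\end{equation}

Fix $\beta>0$. Let $P_-=\Gamma_-+\beta I$, and let $P_+$ be the Schur complement
of the top left entry in $\Gamma_++\beta I$. For each sign, let $\mbf\alpha_1$ run
through the columns of $P_\pm^{-1/2}$. For the plus sign, choose $\alpha_0$ to
minimize $\mbf\alpha'(\Gamma_++\beta I)\mbf\alpha$. In each of these $2d$ cases,
$\mbf\alpha'\Gamma_\pm\mbf\alpha\le1$. The matrices $\mbf\alpha_1\otimes G$ form an
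orthonormal basis for $P_1=(P_+\otimes I_{m_+})\oplus(P_-\otimes I_{m_-})$. By
\eqref{eq:amgm} and \eqref{eq:avg},
\[
\limsup\,\eff_D\le(\det P_+\det P_-)^{1/(2d)} .
\]
The right side tends to $\Phi(\xi)$ as $\beta\downarrow0$.

\emph{Attainment.} Let $\xi$ be a maximizer. We may assume $\Phi(\xi)>0$, so that
$\Gamma_\pm\succ0$. Split the $a$th $K\times K$ block of $\Delta$ into its
symmetric and antisymmetric parts $\Delta_a^\pm$. Then
\[
\tfrac12\|A_\delta(\omega)\|_F^2
=\Big\|\Delta_0+\sqrt2\sum_a\re\psi_a(\omega)\,\Delta_a^+\Big\|_F^2
+\Big\|\sqrt2\sum_a\im\psi_a(\omega)\,\Delta_a^-\Big\|_F^2 ,
\]
where $\psi_a(\omega)$ is the $a$th coordinate of $\mbf\psi(\omega)$.
Theorem~\ref{Thm:alg} gives
\[
\cl J\succeq(1-o(1))\{(\Gamma_+\otimes I_{m_+})\oplus(\Gamma_-\otimes I_{m_-})\}.
\]
Minimizing over $\Delta_0$ and taking determinants gives
$\eff_D\ge\Phi(\xi)-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:threshold}]
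Some design with a small constant $c>0$ is feasible, and it has
$\Gamma_\pm=c^2I$. Hence $\Gamma_\pm(\xi)\succ0$. The derivative of $\log\Phi$ at
$\xi$ towards $\wt\xi$ is $\int\ell_\xi c^2\,d(\wt\xi-\xi)$. So $\xi$ maximizes
$\int\ell_\xi c^2\,d\wt\xi$ over $\Xi(q,R)$. Moreover,
$2d\,\ell_\xi\ge\mbf f_-'\Gamma_-^{-1}\mbf f_->0$ almost everywhere, because
$\mbf f_-$ is analytic and not identically zero.

Suppose first that $q,R>0$. The design $s=c=0$ is strictly feasible, so there are
Lagrange multipliers $\mu,\lambda\ge0$. Almost surely under $\xi$, the pair
$(s,c)$ maximizes
\[
\ell_\xi(\omega)c^2-\mu s-\lambda\kl(s,c)
\]
among pairs with finite divergence. If $\mu=0$, the maximizer is $s=c=1$, which
contradicts $q<1$. If $\mu>0$ and $\lambda=0$, no maximizer exists. Thus both
multipliers are positive. By \eqref{eq:dv} with $\kappa=1-e^{-\mu/\lambda}$, the
value $c$ maximizes $\ell_\xi c^2-g(c)$, where $g(c)=-\lambda\log(1-\kappa c)$.

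If $q=0$, then $s=0$, and the same argument with one multiplier gives this
conclusion with $\kappa=1$. If $R=0$, then $s=c$, and it gives $g(c)=\mu c$ with
$\mu>0$.

The function $-\log(1-c)/c^2=1/c+1/2+c/3+\cdots$ is strictly convex. In each case,
therefore, $g(c)/c^2$ decreases strictly until it reaches its minimum $r>0$ at
some $c_1\le1$. Here $c_1=\min(1,c_*/\kappa)$ if $R>0$, and $c_1=1$ if $R=0$. Write
the objective as $c^2\{\ell_\xi-g(c)/c^2\}$. If $\ell_\xi<r$, its only maximizer
is $0$. If $\ell_\xi>r$, then $0$ is not a maximizer. At a nonzero maximizer the
term in braces is nonnegative. Such a maximizer is at least $c_1\ge c_*$, since
otherwise $c_1$ would give a larger value.
\end{proof}

\section{Proof of Theorem~\ref{Thm:general}}

\emph{Parts (a) and (b).} By \eqref{eq:jensen},
\[
\|X(M)'M\|_F^2=K\tr\{X(M)X(M)'Q\}\le pK\tr[\{T(\ell)+\bar\eta I\}Q].
\]
Lemma~\ref{Lem:score} and \eqref{eq:moments} give
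$\eff_T\le\int c\,\ell\,d\nu_K+o(1)$. By \eqref{eq:stable}, the functions $\ell$
are bounded and Lipschitz uniformly in $K$. Every subsequence thus has a further
subsequence along which $\ell$ converges uniformly and $\nu_K$ converges weakly.
Lemma~\ref{Lem:budget} now gives $\eff_T\le\cl U(q,R)+o(1)$.

For the lower bounds, let $\Delta$ run through the matrix units of
$\R^{p\times K}$. Then
\[
\frac12\sum_\Delta\|A_{(\Delta,0)}(\omega)\|_F^2
=K\|\Psi(\omega)\|_F^2+\re\sum_{a,k}\{\Psi(\omega)_{ak}\}^2\ge(K-1)p\,\ell(\omega).
\]
By Theorem~\ref{Thm:alg}, the spectral sampler of $\xi$ has
$\eff_T\ge\int c^2\ell\,d\xi-o(1)$. If $R=0$, then $s=c$. The maximum $\cl U(q,0)$
is attained when $c$ is the indicator of a set of length $\pi q$ on which $\ell$
is largest. For this design $c^2=c$, which proves (b).

For general $R$, start from a design that attains $\cl U(q,R)$, and put
$\lambda_*=-\log(1-c_*)>1$. Whenever $c<c_*$, replace $c$ by a variable $\wt c$
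that equals $c_*$ with probability $c/\lambda_*$ and $0$ otherwise. Convexity
gives $-\log(1-\kappa c_*)\le\kappa\lambda_*$. Conditionally on $(\omega,c)$, it
follows that
\[
E[-\log(1-\kappa\wt c)]\le\kappa c\le-\log(1-\kappa c),\qquad E[\wt c^{\,2}]=c/\chi .
\]
When $c\ge c_*$, leave $c$ unchanged and note that $c^2\ge c/\chi$. By
Lemma~\ref{Lem:dual}, the new law is the marginal of a design in $\Xi(q,R)$. That
design has $\int c^2\ell\,d\xi\ge\cl U(q,R)/\chi$, which completes (a).

\smallskip\emph{Part (c).} Here $\Eb\,\iota=o(LK)$ by \eqref{eq:iota}. The expected
divergence of the law of $Z$ given $\cl H$ from the standard normal law is
$\iota$. Apply the transportation inequality conditionally on $\cl H$. It yields
a standard normal matrix $\wt Z$, independent of $\cl H$ and hence of $\Pi$, with
$E\|Z-\wt Z\|_F^2\le2\iota$. By the chain rule, the law of $(I-\Pi)Z$ given
$\cl G_i=\cl H\vee\sigma(\Pi Z)$ has expected divergence at most $\iota$ from the
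standard normal law on the range of $I-\Pi$. Thus
$E\|(I-\Pi)M\|_F^2\le2\iota$. With $\wt M=\Pi\wt Z$, we obtain
\[
\Eb\|M-\wt M\|_F^2\le4\,\Eb\,\iota=o(LK).
\]

Since $\wt M=E[\wt Z\mid\Pi,\Pi\wt Z]$, the argument for \eqref{eq:jensen} gives
$\|\wt M\|^2\le K(1+\wt\eta)$ with $E\wt\eta^{\,2}\to0$. As $F$ is quadratic,
\[
\|F(M)-F(\wt M)\|_F^2\le CK(2+\bar\eta+\wt\eta)\|M-\wt M\|_F^2 .
\]
We also have $\|M-\wt M\|_F^2\le2LK(2+\bar\eta+\wt\eta)$, which controls the terms
containing $\bar\eta+\wt\eta$. Hence $\Eb\|F(M)-F(\wt M)\|_F^2=o(LK^2)$. By
\eqref{eq:A}, $\|\cl A(\Pi)\|_F^2\le CL^2K=o(LK^2)$. Lemma~\ref{Lem:score} and
\eqref{eq:trace} now give
\[
\cl J\preceq\cl J_2+\cl R,\qquad
\cl J_2=L^{-1}\Eb\{F(\Pi\wt Z)-\cl A(\Pi)\}^{\otimes2},
\]
with $\cl R\succeq0$ and $\tr\cl R=o(K^2)$.

Choose $\beta>0$ with $\beta\to0$ and $\tr\cl R/(\beta K^2)\to0$. Define a new
reducer that acts independently on the blocks, using only its seed. With
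probability $1-\beta$ it draws a projection from the law of $\Pi$ in that block,
and otherwise it takes the identity. It emits the coordinates of the projected
block. This reducer has no labels, and it belongs to $\cl C(q,0)$ by
\eqref{eq:rank}.

We have $E[S\mid Z]=F(Z)-\cl A(I)$. For a fixed projection $\Pi$, it follows that
$E[S\mid\Pi Z]=F(\Pi Z)-\cl A(\Pi)$. Since $\sum_j\Psi_j\Psi_j'=I$, we also have
\[
\var\langle F(Z),\delta\rangle=L\|\Delta_0\|_F^2+\sum_{j<L}(L-j)\|\Psi_j'\Delta\|_F^2
\ge(L-C)\|\delta\|_F^2 .
\]
By \eqref{eq:bessel}, the information of the new reducer is at least
$(1-o(1))\cl J_1$, where $\cl J_1=(1-\beta)\cl J_2+\beta I/2$.

Let $P_1(\Delta)=\min_{\Delta_0}\cl J_1(\Delta,\Delta_0)$. Take a
$P_1$-orthonormal basis and complete each element by its minimizing $\Delta_0$.
The resulting directions are $\cl J_1$-orthonormal, so the values of $\cl R$ on
them sum to at most $2\tr\cl R/\beta$. Since
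$\cl J\preceq\cl J_1/(1-\beta)+\cl R$, inequality \eqref{eq:amgm} gives
\[
\Big(\frac{\det P}{\det P_1}\Big)^{1/(pK)}\le\frac1{1-\beta}+\frac{2\tr\cl R}{\beta pK}\to1 .
\]
This proves (c).\qed

\section{Proof of Theorem~\ref{Thm:memory}}

Choose a block length $L$ with $L/K\to\infty$, $L=o(n)$ and $L(p+K)\le b$. Put
$\beta=K/L$. Store each block in the registers and compute its score $S_i$. In an
orthonormal basis, the $O(K^2)$ coordinates of $S_i/(\beta\sqrt L)$ have variance
$\beta^{-2}$. Add to each coordinate an independent public uniform variable on
$[-1/2,1/2]$, round to the nearest integer, and emit these integers as the label.
Its entropy is $O(K^2\log(2/\beta))=o(LK)$, so the budget is $(0,0)$.

After the uniform variables are subtracted, the rounding errors are i.i.d.\
uniform on $[-1/2,1/2]$ and independent of the stream. Put
$n_1=L\lfloor n/L\rfloor$. The record thus determines a statistic $\widehat S$
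equal to $\sum_iS_i$ plus independent centered noise with covariance
$n_1\beta^2I/12$. By the Cauchy--Schwarz inequality,
\[
n\cl J(\delta)\ge\frac{(E[\langle S,\delta\rangle\langle\widehat S,\delta\rangle])^2}
{E\langle\widehat S,\delta\rangle^2}=\frac{n_1\|\delta\|_F^2}{1+\beta^2/12}.
\]
Since $n_1/n\to1$ and $\beta\to0$, the theorem follows.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azizyan, M., Krishnamurthy, A. and Singh, A. (2018). Extreme compressive sampling
for covariance estimation. \emph{IEEE Trans. Inform. Theory} \textbf{64}.
arXiv:1506.00898.

Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning
distributions under communication constraints via Fisher information.
\emph{J. Mach. Learn. Res.} \textbf{21}.

Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd
ed. Wiley.

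Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and
communication. \emph{COLT}.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of
stochastic localization. \emph{IEEE Trans. Inform. Theory} \textbf{68}.
arXiv:2109.00709.

Eldan, R. (2020). Taming correlations through entropy-efficient measure
decompositions with applications to mean-field approximation. \emph{Probab.
Theory Related Fields} \textbf{176}, 737--755.

Engle, R. F. (1974). Band spectrum regression. \emph{Internat. Econom. Rev.}
\textbf{15}.

Fletcher, A. K., Rangan, S., Goyal, V. K. and Ramchandran, K. (2006). Denoising
by sparse approximation: error bounds based on rate-distortion theory.
\emph{EURASIP J. Appl. Signal Process.}

Han, T. S. and Amari, S. (1998). Statistical inference under multiterminal data
compression. \emph{IEEE Trans. Inform. Theory} \textbf{44}.

Kipnis, A., Eldar, Y. C. and Goldsmith, A. J. (2018). Fundamental distortion
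limits of analog-to-digital compression. \emph{IEEE Trans. Inform. Theory}
\textbf{64}. arXiv:1601.06421.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic
normality under information loss. \emph{Ann. Statist.} \textbf{16}.

Ma, P., Mahoney, M. W. and Yu, B. (2015). A statistical perspective on
algorithmic leveraging. \emph{J. Mach. Learn. Res.} \textbf{16}.

Mehra, R. K. (1974). Optimal input signals for parameter estimation in dynamic
systems: survey and new results. \emph{IEEE Trans. Automat. Control} \textbf{19}.

Ordentlich, O. and Polyanskiy, Y. (2024). Optimal quantization for matrix
multiplication. arXiv:2410.13780.

Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning
experimental designs. \emph{J. Statist. Plann. Inference} \textbf{212}.

Talagrand, M. (1996). Transportation cost for Gaussian and other product
measures. \emph{Geom. Funct. Anal.} \textbf{6}.

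Tegmark, M., Taylor, A. N. and Heavens, A. F. (1997). Karhunen--Lo\`eve eigenvalue
problems in cosmology: how should we tackle large data sets? \emph{Astrophys. J.}
\textbf{480}.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata
selection for big data linear regression. \emph{J. Amer. Statist. Assoc.}
\textbf{114}.

Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming
mean estimation. arXiv:2610.39540.

Xie, R., Bai, S. and Ma, P. (2023). Optimal sampling designs for
multi-dimensional streaming time series with application to power grid sensor
data. \emph{Ann. Appl. Stat.} \textbf{17}. arXiv:2303.08242.

Xie, R., Wang, Z., Bai, S., Ma, P. and Zhong, W. (2019). Online decentralized
leverage score sampling for streaming multidimensional time series.
\emph{AISTATS}.

\endgroup
\end{document}
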